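# On the strength of interpolated scaled MIR facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interpolation procedure of Gomory and Johnson turns a facet of a cyclic group polyhedron of order $n$ into a cutting plane for an arbitrary tableau row. Dash and Günlük showed that nothing is gained by interpolating the $t$-scaled mixed-integer rounding (MIR) facet when $t$ divides $n$. We study the other values of $t$. For fixed $k$, and for rows whose right-hand side is a multiple of $1/n$, we show that the interpolated inequality can be stronger than the $k$-th split closure of the row by a factor of order $n^{1/(F_{k+3}-1)}$, and by no more. Here $F_i$ is the $i$-th Fibonacci number. For arbitrary right-hand sides the same upper bound holds after one more round. For most $t$ coprime to $n$, the worst factor over the former rows has order $n^{1/(2^{k+1}-1)}$. Finally, for scaled fractional facets applied at their own right-hand side, the largest split rank of the interpolated inequality is $\log_\varphi\log n+O(1)$, where $\varphi$ is the golden ratio.

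## 1 Introduction

The master cyclic group polyhedron of Gomory [11] is

$$P(n,r)=conv\Big\{w\in Z_+^{n-1}:\ \sum_{i=1}^{n-1} i\,w_i\equiv r \pmod n\Big\}.$$

Gomory and Johnson [12] showed that its facets give cutting planes for any set

$$Y=\Big\{x\in Z^{|J|},\ y\in Z:\ \sum_{j\in J}a_jx_j+y=b,\ \ x\ge 0\Big\},$$

whose data we take to be rational. If $h$ is the periodic function that interpolates the coefficients of a non-trivial facet linearly, then $Y$ satisfies the *template inequality*

$$\sum_{j\in J}h(a_j)x_j\ge h(b). \tag{1}$$

Dash and Günlük [8] found the $t$-scaled MIR facets to be the most important ones in their shooting experiments. They proved that if $t$ divides $n$, then (1) is implied by a scaled MIR inequality for $Y$ itself [8, Theorem 15], and they took this as evidence that interpolation is not an effective source of cuts. Their Figure 1, with $n=13$ and $t=6$, shows that without divisibility $h$ need not be a scaled MIR function. We ask how strong these remaining inequalities are. The facet being interpolated is a single split cut. How many rounds of split cuts does it take to match what comes out?

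Let $F_1=F_2=1, F_3=2,\dots$ be the Fibonacci numbers and put $e_k=F_{k+3}-1$. Thus

$$e_{-1}=0,\qquad e_0=1,\qquad e_{k+1}=e_k+e_{k-1}+1 .$$

Our main result, Theorem 12, concerns rows with $nb\in Z$. For fixed $k$, the largest factor by which an interpolated scaled MIR facet can beat $k$ rounds of all split cuts has order $n^{1/e_k}$. For $k=1,2,3,\dots$ this gives

$$n^{1/2},\quad n^{1/4},\quad n^{1/7},\quad n^{1/12},\quad n^{1/20},\ \dots$$

The lower bounds also hold with $nb\notin Z$, which is the setting of [8, Theorem 15]. In particular, one such inequality can be polynomially stronger than all scaled MIR and scaled two-step MIR inequalities together.

It is known that the first split closure can be arbitrarily weak. This was shown by Basu, Bonami, Cornuéjols and Margot [2] for two-row continuous sets, and by Basu and Molinaro [4] for pure integer corner relaxations. Dey and Louveaux [9] determined which two-row facets have finite split rank. Our bounds cover every number of rounds and match up to a factor depending only on that number. We obtain them from a simple mixed-integer set, following the approach of [7], and from continued fractions. The Euclidean algorithm was used earlier to describe hulls of sets with two integer variables, see Agra and Constantino [1].

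The rest of this section contains definitions. In Section 2 we relate template inequalities to a set with three variables and develop bounds on split closures. In Section 3 we apply these bounds to the worst scaling factor, to a typical one, and to split rank.

### 1.1 Scaled MIR facets and their template functions

Let $\hat z=z-\lfloor z\rfloor$, and let $\|z\|$ be the distance from $z$ to the nearest integer. For $c\notin Z$ the MIR function is

$$f^c(z)=\min\{\hat z/\hat c,\ (1-\hat z)/(1-\hat c)\}.$$

For an integer $t$ with $tb\notin Z$, the $t$-scaled MIR inequality $\sum_j f^{tb}(ta_j)x_j\ge1$ is valid for $Y$ [6, 7]. When $n$ does not divide $tr$, it defines a facet of $P(n,r)$.

**Definition 1** *Let $n\nmid tr$. The template function $h=h_{n,r,t}$ is linear on each interval $[i/n,(i+1)/n]$ and satisfies $h(i/n)=f^{tr/n}(ti/n)$ for all $i\in Z$.*

If $tr\equiv-1 \pmod n$, then $h(i/n)=(ti \bmod n)/(n-1)$. The facet is then a scaled Gomory fractional cut, and we call $h$ *fractional*. For prime $n$, this is the facet that cuts off the largest volume [3].

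As in the proof of [8, Theorem 15], the concavity of $f^c$ on $[0,1]$ gives

$$f^c(z)\ge f^c(c')\,f^{c'}(z)\qquad\text{for all } c,c'\notin Z. \tag{2}$$

### 1.2 Split closures

An *integer form* is an affine function $L$ of the integer variables, with integer coefficients and constant term. A *split cut* for a convex set $S$ is a linear inequality valid for both $S\cap\{L\le0\}$ and $S\cap\{L\ge1\}$, for some integer form $L$. Let $S^{(0)}=S$, and let $S^{(k+1)}$ consist of the points of $S^{(k)}$ that satisfy all split cuts for $S^{(k)}$ [5]. The *split rank* of an inequality is the least $k$ for which it is valid on $S^{(k)}$.

Suppose an affine map sends $S$ into $T$ and expresses the integer variables of $T$ as integer forms. Split cuts pull back to split cuts, so the map sends $S^{(k)}$ into $T^{(k)}$.

Let $P$ be the linear relaxation of $Y$. Scaled MIR inequalities are valid for $P^{(1)}$ [14]. Scaled two-step MIR inequalities arise from two applications of the MIR principle [7], so they are valid for $P^{(2)}$. We measure strength by the worst-case ratio of Goemans [10].

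**Definition 2** *For $0<t<n$, let $\Gamma_k(n,t)$ be the least $\Gamma$ such that*

$$\sum_{j\in J}h_{n,r,t}(a_j)x_j\ \ge\ h_{n,r,t}(b)/\Gamma$$

*is valid on $P^{(k)}$ for every $r$ with $n\nmid tr$ and every $Y$ with $nb\in Z$. Define $\Gamma^*_k(n,t)$ in the same way, without the condition $nb\in Z$.*

We write $U(n)$ for the set of $t\in\{1,\dots,n-1\}$ coprime to $n$. Recall that $|U(n)|=n^{1-o(1)}$. By inclusion–exclusion, the number of integers coprime to $n$ in an interval of length $l$ is

$$l\,|U(n)|/n\ \pm\ n^{o(1)}, \tag{3}$$

the error being at most the number of divisors of $n$.

## 2 Template inequalities and a simple set

For $\gamma\in[0,1]$ write $\ell_\gamma=\gamma u+(1-\gamma)v$. For $0<\omega\le1/2$, $N\ge1$ and $\kappa\in\{0,1\}$, let

$$Q_\kappa(\omega,N)=\{(u,v,\sigma)\in R^3:\ \sigma\ge u,\ \ \sigma\ge v,\ \ N\ell_\omega+\kappa\sigma\ge1\},$$

where $u$ and $v$ are the integer variables. Since $\ell_\omega\le\sigma$, every point has $\sigma>0$. Points with $u,v\in Z$ have $\sigma\ge1$. We first reduce the study of (1) to that of the inequality $\sigma\ge1$.

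### 2.1 Properties of template functions

Assume $h(b)>0$. The value $h(b)$ is a sum of at most two terms $(1-|\theta|)h(r'/n)$, one for each integer $r'$ with $\theta=nb-r'\in(-1,1)$. Take the larger term, and put $\mu=1-|\theta|$ and $h'=h_{n,r',t}$. By (2) we have $h\ge h(r'/n)h'$, and therefore

$$h/h(b)\ge h'/(2\mu),\qquad\text{and}\qquad h/h(b)\ge h'\ \text{ if } nb\in Z. \tag{4}$$

It is thus enough to study $r=r'$. Replacing $t$ by $n-t$ does not change $h$, and negating the row replaces $r$ by $-r$. So in this subsection we assume

$$nb=r+\theta,\quad |\theta|<1,\qquad \alpha=t/n\in(0,\tfrac12],\qquad tr/n\equiv-\beta \pmod 1,\quad \beta\in[\tfrac1n,\tfrac12]. \tag{5}$$

We write $f=f^{-\beta}$ and $H=\sum_j h(a_j)x_j$. Note that $f(z)=z/(1-\beta)$ on $[0,1-\beta]$ and $f(z)=-z/\beta$ on $[-\beta,0]$.

**Lemma 3** *For all real $a$ we have $h(a)\ge\beta f(ta)/2$. If $\alpha\le\beta$, then $h(a)\ge f(ta)/2$.*

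**Proof.** Let $\alpha\le\beta$. As $a$ runs over $[i/n,(i+1)/n]$, the point $ta$ runs over an interval of length $\alpha$. Its interior contains at most one breakpoint of $f$. Unless this is a peak, $f$ is convex on the interval and $h(a)\ge f(ta)$. If a peak lies a fraction $\lambda$ of the way along, the value of $h$ there is

$$1-\frac{\alpha\lambda(1-\lambda)}{\beta(1-\beta)}\ \ge\ \frac12 .$$

The second claim follows by linearity on each side of the peak.

The same argument applies to $f^{1/2}=2\|\cdot\|$ for every $\alpha\le1/2$. It shows that the interpolant of $\|ta\|$ is at least $\|ta\|/2$. Since $\|z\|\le f(z)\le\|z\|/\beta$, the first claim follows. ∎

**Lemma 4** *Let $\beta<\alpha$. For every real $a$ there are reals $u\equiv(t-n)a$ and $v\equiv ta \pmod 1$ with*

$$\max\{u,\ v,\ u-\ell_\alpha/\beta\}\le 2h(a).$$

**Proof.** Write $na=i+\lambda$ with $i\in Z$ and $0\le\lambda<1$. Choose $z\in[-\beta,1-\beta)$ with $z\equiv\alpha i$, and put $w=z+\alpha\lambda$. Both of the pairs

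$$(u,v)=(w-\lambda,\ w)\qquad\text{and}\qquad (u,v)=(w-\lambda,\ w-1) \tag{6}$$

satisfy the congruences. They have $\ell_\alpha=z$ and $\ell_\alpha=z+\alpha-1$, respectively. Let $M_1$ and $M_2$ be the corresponding maxima, and let

$$g=(1-\beta)h(a)=(1-\beta)\big[(1-\lambda)f(z)+\lambda f(z+\alpha)\big].$$

We show that $\min\{M_1,M_2\}\le2g$. Below, $\xi\in[0,1]$.

*Case 1:* $z=-\xi\beta$. Then $M_1=w+\max\{0,\xi-\lambda\}\le w+\xi(1-\lambda)=g$.

*Case 2:* $0\le z\le1-\alpha-\beta$. Then $M_1=w=g$.

*Case 3:* $z=1-\alpha-\xi\beta$. Then $M_1=w$, $M_2=w-\lambda+\xi$ and $g=w-\lambda+\lambda\xi$. Hence

$$\min\{M_1,M_2\}-g=\min\{\lambda(1-\xi),\ \xi(1-\lambda)\}\le\sqrt{\lambda\xi(1-\lambda)(1-\xi)}\le\frac{(1-\lambda)(1-\xi)+\lambda\xi}{2}.$$

The last expression is at most $(1-\lambda)z+\lambda\xi(1-\beta)=g$, because $z\ge(1-\xi)/2$.

*Case 4:* $1-\alpha\le z<1-\beta$. Then $M_2=w-\lambda=g$. ∎

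**Proposition 5** *Assume (5).*

*(i) If $\alpha\le\beta$, then $H\ge\mu/2$ on $P^{(1)}$. For any $\alpha$, if $\theta=0$, then $H\ge\beta/2$ on $P^{(1)}$.*

*(ii) Let $\beta<\alpha$, $\omega=(\alpha-\beta)/(1-\beta)$ and $N=(1-\beta)/\beta$. There are integer forms $u,v$ such that $(u,v,4H/\mu)$ maps $P^{(1)}$ into $Q_1(\omega,N')$ for some $N'\in[1,n]$. If $\theta=0$, then $(u,v,\beta+2H)$ maps $P$ into $Q_1(\omega,N)$.*

*(iii) If $\theta=0$ and $\beta=1/n$, there are integer forms $u,v$ such that $(u,v,\beta+(1-\beta)H)$ maps $P$ into $Q_0(\alpha,n)$.*

**Proof.** By (2), the inequality $\sum_jf(ta_j)x_j\ge f(tb)$ holds on $P^{(1)}$. The value $f(tb)=f(-\beta+\alpha\theta)$ equals $1$ if $\theta=0$, and is at least $\mu$ if $\alpha\le\beta$. Part (i) now follows from Lemma 3.

For (ii), let $(u_j,v_j)$ be given by Lemma 4 for $a=a_j$, and define

$$u=u_0+\sum_ju_jx_j,\qquad v=v_0+\sum_jv_jx_j,\qquad u_0=\beta+(1-\alpha)\theta,\qquad v_0=\beta-\alpha\theta .$$

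We have $u_0\equiv-(t-n)b$ and $v_0\equiv-tb$. Subtracting $t-n$ and $t$ times the equation of $Y$, respectively, shows that $u$ and $v$ agree on $P$ with integer forms. Also $\ell_\alpha/\beta-u=N\ell_\omega$ and $\alpha u_0+(1-\alpha)v_0=\beta$. Lemma 4 therefore gives

$$u\le u_0+2H,\qquad v\le v_0+2H,\qquad N\ell_\omega+2H\ge1-u_0 \tag{7}$$

on $P$. This proves the claim for $\theta=0$.

For any $\theta$, both $1-u_0$ and $1-v_0$ are at least $\mu/2$. Put $\sigma=4H/\mu\ge0$. If $u\ge1$, then $2H\ge u-u_0\ge\mu u/2$. So $\sigma\ge u$ is a split cut, and so is $\sigma\ge v$. By (7), $(2N/\mu)\ell_\omega+\sigma\ge1$ on $P$. If $2N/\mu\le n\beta N$, we take $N'=2N/\mu$. Otherwise we take $N'=n\beta N$. Then $N'\ell_\omega=(t-n\beta)u+(n-t)v$ is an integer form, and $N'\ell_\omega+\sigma\ge1$ holds on both sides of its split. In both cases $1\le N'\le n(1-\beta)$.

For (iii), use (6) with $z\in\{0,1/n,\dots,1-1/n\}$ instead. Take the first pair if $z+\alpha<1$ and the second otherwise. In both cases $\ell_\alpha\ge0$ and $\max\{u,v\}=(1-\beta)h(a)$. Summing over the columns, with $u_0=v_0=\beta$, gives the claim. ∎

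### 2.2 Valid inequalities for the simple set

Let $Q=Q_\kappa(\omega,N)$, and denote the slacks by $s^+=\sigma-v$ and $s^-=\sigma-u$. We work with inequalities of the form

$$A\ell_\gamma+B^+s^++B^-s^-+\kappa\sigma\ge1,\qquad 0<A\le N,\quad B^+,B^-\ge0. \tag{8}$$

A *step* goes from $(\gamma,A)$ to $(\gamma',A')$, where $\gamma'\in[0,1]$ is a fraction with denominator $A'\le A$. Its *cost* is $A|\gamma-\gamma'|$. A *chain* is a sequence of steps starting at $(\omega,N)$.

**Lemma 6** *Let (8) be valid on $Q^{(m)}$, and take a step of cost $c$ to $(\gamma',A')$. Add $c$ to $B^+$ if $\gamma'<\gamma$, and to $B^-$ otherwise. Then (8), with $(\gamma',A')$ in place of $(\gamma,A)$, is valid on $Q^{(m+1)}$. If $\gamma'\le\omega$, it remains valid on $Q^{(m+1)}$ when $(B^+,B^-)$ is further replaced by $(B^++B^-,0)$.*

**Proof.** We split on the integer form $A'\ell_{\gamma'}$. Both inequalities are clear when $A'\ell_{\gamma'}\ge1$, so let $\ell_{\gamma'}\le0$. Then

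$$A\ell_\gamma=A\ell_{\gamma'}+A(\gamma-\gamma')(s^+-s^-)\le A'\ell_{\gamma'}+A(\gamma-\gamma')(s^+-s^-),$$

which gives the first inequality.

Now let $\gamma'\le\omega$. If $u\ge v$, then $s^-\le s^+$, and the second inequality follows from the first. If $u<v$, then $\ell_{\gamma'}\ge\ell_\omega$, and so $A'\ell_{\gamma'}\ge N\ell_{\gamma'}\ge N\ell_\omega\ge1-\kappa\sigma$. ∎

**Corollary 7** *Suppose a chain of at most $k$ steps has total cost $C$ and ends at $(\gamma,A)$. Let $C'$ be the cost of the steps after its last visit to $[0,\omega]$. Then $1/\sigma\le1+A+2C+C'/\omega$ on $Q_1(\omega,N)^{(k)}$.*

**Proof.** Lemma 6 gives (8) with $B^+\le C$ and $B^-\le C'$. We may assume $\sigma\le1$, so that $\ell_\omega\ge0$. The identity $\sigma=\ell_\omega+(1-\omega)s^++\omega s^-$ then gives $s^+\le2\sigma$ and $s^-\le\sigma/\omega$. Substitute these bounds and $\ell_\gamma\le\sigma$ in (8). ∎

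We build chains from the convergents $p_i/q_i$ of $\omega$, using the following standard facts [13]. We have $p_0/q_0=0/1$, $p_1=1$ and $q_1=\lfloor1/\omega\rfloor\ge2$, and the denominators increase. Even convergents are at most $\omega$, and odd ones are at least $\omega$. The convergents with indices $i$ and $i+1$ differ by $1/(q_iq_{i+1})$, and $\omega$ and all later convergents lie between them. We put $q_{i+1}=\infty$ if $i$ is the last index. Thus, if $\gamma$ is $\omega$ or a convergent of index at least $i$, then

$$\text{the step from }(\gamma,A)\text{ to }p_i/q_i\text{ costs at most }A/(q_iq_{i+1}). \tag{9}$$

The factor $1/\omega$ in Corollary 7 can be large, so the steps after the last even convergent have to be cheaper than the others.

**Proposition 8** *For every $k\ge0$, we have $1/\sigma\le(4k+2)N^{1/e_k}$ on $Q_1(\omega,N)^{(k)}$.*

**Proof.** Let $G=N^{1/e_k}$ and $T_0=G$. As long as $T_m<N$, let $i_m$ be the largest index with $q_{i_m}\le T_m$. Call $m$ *restricted* if $i_0,\dots,i_m$ are all odd and

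$$q_{i_l}>G\,q_{i_{l-1}-1}\,q_{i_{l-1}}\qquad\text{for }1\le l\le m. \tag{10}$$

Put $T_{m+1}=Gq_{i_m}q_{i_m+1}/q_1$ if $m$ is restricted, and $T_{m+1}=Gq_{i_m}q_{i_m+1}$ otherwise.

We claim that the indices $i_m$ increase strictly, and that

$$T_m\ge G^{e_m},\qquad q_{i_m}\ge G^{e_{m-1}},\qquad q_{i_m}\ge q_1G^{e_{m-1}}\ \text{ if $m$ is restricted.}$$

This is clear for $m=0$. For $m\ge1$, induction gives

$$T_m\ge G^{1+e_{m-2}}\,q_{i_{m-1}+1},\qquad q_{i_{m-1}+1}>T_{m-1}\ge G^{e_{m-1}}.$$

These imply $i_m>i_{m-1}$ and the first two bounds. Let $m$ be restricted. For $m=1$, inequality (10) gives $q_{i_1}>Gq_1$. For $m\ge2$ we have $i_{m-1}-1\ge i_{m-2}$, so (10) gives $q_{i_m}>G\cdot G^{e_{m-3}}\cdot q_1G^{e_{m-2}}=q_1G^{e_{m-1}}$. This proves the claim.

It follows that the first index $K$ with $T_K\ge N$ is at most $k$. Consider the chain through the convergents with indices $i_{K-1},\dots,i_0$, which is empty if $K=0$. It ends with $A\le G$. The step into $i_m$ starts with $A\le T_{m+1}$. By (9) it costs at most $G$, and at most $G/q_1$ if $m$ is restricted.

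We want every step after the last visit to $[0,\omega]$ to cost at most $G/q_1$. This holds if all $m<K$ are restricted. It also holds if the smallest unrestricted $m$ has $i_m$ even. In the remaining case this $m$ is at least $1$, and (10) fails for $l=m$. We then replace $i_{m-1}$ by the even index $i_{m-1}-1$. The step into this index costs at most $G$ by (9). If $m\ge2$, the next step goes to $i_{m-2}\le i_{m-1}-1$ from a smaller denominator than before, so it still costs at most $G/q_1$.

We now have $A\le G$, $C\le kG$ and $C'\le kG/q_1$. As $1/\omega\le2q_1$, Corollary 7 completes the proof. ∎

### 2.3 Points in the split closures

We next turn to lower bounds, and identify a point of $P$ with its $x$-part.

**Lemma 9** *Let $Y\neq\emptyset$, $x\in P^{(m)}$ and $x'\ge x$. If every integer form takes an integer value somewhere in the box $[x,x']$, then $x'\in P^{(m+1)}$.*

**Proof.** Any coordinate of a point of $Y$ can be increased by a common denominator of the $a_j$. So every valid inequality $c^Tx\ge c_0$ for $Y$ has $c\ge0$. In particular, the box lies in $P^{(m)}$. A split cut for $P^{(m)}$ holds at a point of the box where its form is an integer, and hence also at $x'$. ∎

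Let $t\in U(n)$, $\alpha=t/n$ and $tr\equiv-1\pmod n$. Let $Y_t$ be defined by the row

$$-\frac rn\,x_1+\frac1{n^2}\,x_2-\frac1{n^2}\,x_3+y=\frac rn .$$

It contains $x=(n-1,0,0)$, and its fractional template inequality is

$$H=\frac{x_1+\alpha x_2+(1-\alpha)x_3}{n-1}\ \ge\ 1 .$$

Let $z_k(t)$ be the minimum of $H$ over the $k$-th split closure. For $1<D\le n$, let $\rho(D)>0$ be the distance from $\alpha$ to the nearest fraction with denominator less than $D$.

**Proposition 10** *Let $D_0>1$, $D_k\le n$, and $D_{m+1}\ge2D_m$ for $0\le m<k$. Then*

$$z_k(t)\le\frac2{D_0}+\sum_{m=0}^{k-1}\delta_m,\qquad\text{where }\ \delta_m=\frac{2}{\rho(D_m)D_{m+1}},$$

*provided that the right-hand side is at most 1.*

**Proof.** We use the coordinates $X=(1+x_1)/n$, $S=x_3/n$ and $S'=x_2/n$, so that $y=rX+(S-S')/n$. Up to an integer constant, the form $\pi_0y+\pi_1x_1+\pi_2x_2+\pi_3x_3$ equals $qX+\tau S-\tau'S'$, where

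$$q=\pi_0r+\pi_1n,\qquad \tau=\pi_0/n+n\pi_3,\qquad \tau'=\pi_0/n-n\pi_2 .$$

Note that $\tau\equiv-q\alpha\pmod1$ and $\tau-\tau'\in nZ$.

The point $(2/D_k,0,0)$ lies in $P$. We claim that if $(2/D_{m+1},d,d)$ lies in one closure, then $(2/D_m,d+\delta_m,d+\delta_m)$ lies in the next. The box between these points has sides of length at least $1/D_m$, $\delta_m$ and $\delta_m$. So the form takes an integer value in the box if $|q|\ge D_m$, $|\tau|\ge1/\delta_m$ or $|\tau'|\ge1/\delta_m$.

Otherwise $|\tau-\tau'|<2/\delta_m\le n$, and hence $\tau=\tau'$. If $q=0$, take $S=S'$. If $q\ne0$, then $|\tau|\ge\|q\alpha\|\ge|q|\rho(D_m)$. Take $X=2/D_{m+1}$ and $S-S'=-qX/\tau$, which is at most $\delta_m$ in absolute value. In both cases $qX+\tau S-\tau'S'=0$, and the claim follows from Lemma 9.

After $k$ rounds we reach a point with $H=(nz-1)/(n-1)$, where $z$ is the stated bound. This is at most $z$ when $z\le1$. ∎

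**Corollary 11** *Let $k\ge1$, and let $\alpha^*\in(0,1)$ be irrational, with convergent denominators satisfying $q_1>2$, $q_{m+1}\ge2q_m$ and $q_k\le n$. If $t\in U(n)$ and $|t/n-\alpha^*|\le1/(4q_{k-1}q_k)$, then*

$$z_k(t)\le\frac4{q_1}+\sum_{m=0}^{k-2}\frac{16\,q_mq_{m+1}}{q_{m+2}}+\frac{8\,q_{k-1}q_k}{n},$$

*provided that the right-hand side is at most 1.*

**Proof.** The distance from $\alpha^*$ to $p_m/q_m$ lies between $1/(2q_mq_{m+1})$ and $1/(q_mq_{m+1})$ [13]. Any other fraction with denominator below $q_{m+1}/2$ is more than $2/(q_mq_{m+1})$ away from $p_m/q_m$. So every fraction with such a denominator is at least $1/(2q_mq_{m+1})$ away from $\alpha^*$. Hence $\rho(q_{m+1}/2)\ge1/(4q_mq_{m+1})$ for $m<k$. Apply Proposition 10 with $D_m=q_{m+1}/2$ for $m<k$, and $D_k=n$. ∎

## 3 Comparing template inequalities and split closures

### 3.1 The worst scaling factor

**Theorem 12** *For every $k\ge1$ there is $c_k>0$ such that, for all sufficiently large $n$,*

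$$c_k\,n^{1/e_k}\ \le\ \max_{0<t<n}\Gamma_k(n,t)\ \le\ (16k+8)\,n^{1/e_k}.$$

*The upper bound holds for all $n\ge2$. The lower bound is attained by a fractional template function on a row with $|J|=3$.*

**Proof.** By (4), we may assume (5) with $\theta=0$, and we need a lower bound for $H$ on $P^{(k)}$. If $\alpha\le\beta$, then $H\ge1/2$ by Proposition 5(i). Otherwise Propositions 5 and 8 give

$$4H\ \ge\ \beta+2H\ \ge\ \frac{1}{(4k+2)N^{1/e_k}},$$

where $N<1/\beta\le n$. This proves the upper bound.

For the lower bound, let $G=\lfloor n^{1/e_k}\rfloor$. Choose the partial quotients of $\alpha^*$ so that

$$q_0=1,\qquad q_1=G,\qquad q_{m+2}=(Gq_m)\,q_{m+1}+q_m .$$

With constants depending on $k$, we have $q_m=\Theta(G^{e_{m-1}})$ for $m\le k$. Hence $q_{k-1}q_k=\Theta(G^{e_k-1})=\Theta(n/G)$. The condition on $t/n$ in Corollary 11 therefore allows $t$ to range over a subinterval of $(0,n)$ of length $\Theta(G)$. By (3), this interval meets $U(n)$ for large $n$. Every term in the corollary is $O(1/G)$, so $z_k(t)=O(1/G)$. ∎

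For $b=r/n$, the proof gives the upper bound with $1/\|tr/n\|$ in place of $n$. A large gain at this right-hand side is thus possible only when $tr/n$ is close to an integer. We next allow any $b$.

**Theorem 13** *(i) For all $k\ge0$ and $0<t<n$, we have $\Gamma^*_{k+1}(n,t)\le(32k+16)\,n^{1/e_k}$.*

*(ii) The lower bound of Theorem 12, with a smaller $c_k$, is also attained on rows with $nb\notin Z$.*

*(iii) For odd $n\ge3$, we have $n/8\le\Gamma_1^*(n,2)\le16n$.*

**Proof.** Under (5), Propositions 5 and 8 give $4H/\mu\ge1/((4k+2)n^{1/e_k})$ on $P^{(k+1)}$. Part (i) follows from (4).

For (ii), add $1/n^2$ to the right-hand side of $Y_t$. The translation $x_2\mapsto x_2+1$ maps each split closure of the old row into the corresponding closure of the new row. It increases $H$ by at most $1/(n-1)$, and the new right-hand side satisfies $h(b)\ge1-1/n$.

For (iii), the upper bound is (i) with $k=0$. Let $t=2$ and $r=(n-1)/2$, and consider the row

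$$\Big(\frac1{2n}-\frac12\Big)x_1+\frac1{2n}\,x_2+y=\frac12 .$$

It has the solution $x=(0,n)$, and (1) reads $x_1+x_2\ge n/2$. An integer form in which $y$ has an even coefficient is an integer at $x=0$. If that coefficient is odd, then after eliminating $y$ the coefficients of $x_1$ and $x_2$ differ by at least $1/2$. The form then takes an integer value in $[0,2]^2$. By Lemma 9, $(2,2)\in P^{(1)}$. ∎

The Gomory mixed-integer cut dominates the template inequalities in (ii) and (iii) in the probabilistic sense of [8, Theorem 14]. That notion of dominance therefore does not rule out a polynomial gain over any fixed number of rounds of split cuts.

### 3.2 A typical scaling factor

The value of $t$ in Theorem 12 was chosen with care. We now show that most $t$ also give a polynomial gain, with exponents $1/3,\ 1/7,\ 1/15,\dots$

**Theorem 14** *For every $k\ge1$ and $\epsilon>0$ there is a constant $C_0$ such that, for all sufficiently large $n$, all but at most $\epsilon|U(n)|$ of the values $t\in U(n)$ satisfy*

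$$C_0^{-1}\,n^{1/(2^{k+1}-1)}\ \le\ \Gamma_k(n,t)\ \le\ C_0\,n^{1/(2^{k+1}-1)}.$$

**Proof.** Let $G=n^{1/(2^{k+1}-1)}$. Define $N_0=G$ and $N_{m+1}=GN_m^2$, so that $N_k=n$. Fix $M\ge2$ with $M>2(k+1)/\epsilon$. Call $t$ *regular* if $\alpha=t/n$ satisfies $\|\alpha\|\ge1/M$ and

$$\|q\alpha\|\ge1/N_m\qquad\text{for all }0\le m<k\text{ and }1\le q\le N_m/M .$$

The excluded values of $\alpha$ modulo 1 have measure at most $2(k+1)/M$. They form a union of at most $1+kN_{k-1}^2=1+kn/G$ arcs. By (3), the proportion of $U(n)$ that is not regular is at most $2(k+1)/M+o(1)$. From now on $t$ is regular, and hence so is $n-t$.

For the lower bound, take $D_m=N_m/M$ for $m<k$, and $D_k=n$. Then $\rho(D_m)\ge M/N_m^2$, so $\delta_m\le2/G$. Proposition 10 gives $z_k(t)\le(2M+2k)/G$.

For the upper bound, assume (5) with $\theta=0$. If $\beta\ge1/(2M)$, then $H\ge1/(4M)$ by Proposition 5(i). Otherwise Proposition 5(ii) applies, with $\omega\ge1/(2M)$ and $N|\alpha-\omega|\le1$. Let $K\le k$ be the first index with $N_K\ge N$. We form a chain by stepping, for $m=K-1,\dots,0$, to the last convergent $p_i/q_i$ of $\alpha$ with $q_i\le N_m$.

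For this convergent $q_{i+1}>N_m$, so $\|q_i\alpha\|<1/N_m$. Regularity then gives $q_i>N_m/M$. By (9), applied to $\alpha$, the step costs at most $N_{m+1}M/N_m^2=MG$. The first step costs at most 1 more, as it starts from $\omega$. The chain ends with $A\le G$. Corollary 7 gives $1/\sigma=O(G)$ for $\sigma=\beta+2H$, and $\sigma\le4H$ by Proposition 5(i). ∎

### 3.3 Split rank of fractional template inequalities

For fractional template functions, Proposition 5(iii) loses no constant factor, so we can also count the rounds needed to obtain (1) exactly. The last rounds use an explicit sequence of splits, in the spirit of [9].

**Lemma 15** *Suppose a convex set in $(u,v,\sigma)$-space satisfies $\sigma\ge\max\{0,u,v\}$ and*

$$c_1u+c_2v+B\sigma\ge1, \tag{11}$$

*where $1/4\le c_1\le32$, $0\le B\le3/4$ and $c_2\ge\max\{1/4,\ c_1+B-1/2\}$. Then the split rank of $\sigma\ge1$ is bounded by an absolute constant.*

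**Proof.** Suppose $\sigma\ge1-d$ is valid, where $0<d\le1$. Splitting on $u$ gives

$$\sigma-1\ge d(u-1). \tag{12}$$

If $v\le0$ and $\sigma<1$, then (11) gives $u\ge1/128$. Splitting on $v$ therefore gives $\sigma\ge1-\frac{127}{128}d$. We start with $d=1$ and repeat. After a bounded number of rounds, both (12) and $w:=\sigma-1+d\ge0$ are valid for

$$d=\frac1{8(256C+1)},\qquad C=33\cdot65 .$$

If $v\le-1$, then (11) and $u\le\sigma\le1+w$ give

$$33w\ \ge\ c_2|v|-(c_1+B-1)\ \ge\ \max\{1/2,\ c_2|v|-32\}\ \ge\ c_2|v|/65 .$$

Splitting on $v+1$ thus gives $c_2v\ge-Cw$.

Let $m=\lceil4c_2\rceil$, so that $m\le8c_2$ and $0\le c_1m-c_2\le256c_2$. We split on $u+mv$ to obtain

$$\sigma-1+dmv\ge0. \tag{13}$$

If $u+mv\ge1$, this follows from (12). If $u+mv\le0$, then (11) gives

$$1\le-(c_1m-c_2)v+B\sigma\le256Cw+\tfrac34(1+w).$$

Hence $w\ge2d$, and $\sigma-1+dmv\ge w-d-8Cdw\ge w/2-d\ge0$. Given (13), a final split on $v$ yields $\sigma\ge1$. ∎

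**Theorem 16** *Let $R(n)$ be the largest split rank of (1), over all $r,t$ with $tr\equiv-1\pmod n$ and all $Y$ with $b=r/n$. Then $R(n)=\log_\varphi\log n+O(1)$, where $\varphi=(1+\sqrt5)/2$.*

**Proof.** For the lower bound, choose $\alpha^*$ with $q_0=1$, $q_1=16$ and $q_{m+2}=(2^{m+6}q_m)q_{m+1}+q_m$. Then $\log q_m=O(\varphi^m)$. So the largest $k$ with $q_k\le n^{1/4}$ is at least $\log_\varphi\log n-O(1)$. Corollary 11 allows $t$ to range over an interval of length at least $\sqrt n/2$, which meets $U(n)$ for large $n$. It gives $z_k(t)\le\frac14+\frac12+8/\sqrt n<1$.

For the upper bound, Proposition 5(iii) shows that it is enough to derive $\sigma\ge1$ on $Q_0(\alpha,n)$, where $\alpha\le1/2$. Let $p_i/q_i$, $0\le i\le I$, be the convergents of $\alpha$, so that $q_I=n$. Let $l\ge1$ be the largest index with $p_l\le32$. We construct a chain ending at $p_l/q_l$, which is empty if $l=I$.

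If $l<I$, put $i_0=l+1$ and note that $q_{i_0}\ge2p_{i_0}>64$. While $i_m<I$, let $i_{m+1}$ be the largest index with

$$q_{i_{m+1}}\le2^{-m-3}q_{i_m}q_{i_m+1}.$$

Put $E_{-1}=\log_2q_{i_0}$ and $E_m=\log_2q_{i_m+1}$. We claim that $\log_2q_{i_m}\ge E_{m-1}$ for $m\ge0$, and that $E_m\ge F_{m+2}+m+5$ for $m\ge-1$. Both claims hold up to $m=0$. If they hold up to $m$, then $q_{i_m}\ge2^{m+3}$. Hence $i_{m+1}>i_m$, which gives the first claim for $m+1$. The second follows from

$$E_{m+1}\ge E_m+E_{m-1}-m-3\ge F_{m+3}+m+6 .$$

As $E_m\le\log_2n$ while $i_m<I$, we reach $i_K=I$ with $K\le\log_\varphi\log n+O(1)$.

The chain visits the indices $i_{K-1},\dots,i_0,l$. By (9), its last step costs at most $1/q_l\le1/2$, and the others cost at most $1/4$ in total. The first part of Lemma 6 gives (11) with

$$c_1=p_l-B^-,\qquad c_2=q_l-p_l-B^+,\qquad B=B^++B^-\le3/4 .$$

Clearly $1/4\le c_1\le32$ and $c_2\ge1/4$. Moreover $c_1+B-c_2=2p_l-q_l+2B^+$, which is at most $1/2$ if $q_l>2p_l$. Otherwise $p_l/q_l=1/2$. The last step, if there is one, then increases $\gamma$, so $B^+\le1/4$ and the same bound holds. Lemma 15 completes the proof. ∎

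## 4 Concluding Remarks

The divisibility hypothesis in [8, Theorem 15] is essential. Without it, interpolating a single split cut can give an inequality that no fixed number of rounds of split cuts approximates within a constant factor. These are worst-case statements over the row. They do not contradict the experiments in [8], and we make no claim about how often such rows occur in practice.

Two questions remain open. For arbitrary $b$ and fixed $k\ge2$, we know only that the order of $\max_t\Gamma_k^*(n,t)$ lies between $n^{1/e_k}$ and $n^{1/e_{k-1}}$. Also, Theorem 16 is limited to fractional template functions. For the other scaled MIR facets our reduction loses a constant factor, so it does not bound their split rank.
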